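\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}

\title{Quiz Show Games with Indivisible Prizes: \\ The Value of Seeing What You Win}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In the quiz show games of Yao, Lidbetter and Baykal-G\"ursoy, dividing a prize among the questions is equivalent to hiding all of it at a random question. This equivalence fails if the contestant sees what she wins and can change her plans. We bound the factor by which such observation raises the value of the game, for additive winnings and any finite rules of play that do not depend on the positions of the prizes. Suppose that there are $d$ separately placed main prizes, whose values may depend on their positions, together with consolation prizes paid at the end. The worst-case factor is exactly $e/(e-1)$ for $d=1$, and is $\ln d+\ln\ln d+O(1)$ as $d$ grows. If the main prizes must occupy a base of a matroid of rank $k$, the worst-case factor is $\Theta(\log k)$. If the prizes come in separate pots with one denomination each, we allow arbitrary constraints within each pot. The factor is then at most the largest Hamming length of an edge of the host's polytope of main prize placements, and this is sharp for every even length. All three lower bounds hold in Kadane's original format, with independent answers and a free choice of order.
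\end{abstract}

\section{Introduction}

In \cite{yao2026}, the authors introduced \emph{quiz show games}, which are adversarial versions of a sequencing problem of \cite{kadane1969}. A host distributes main prizes and consolation prizes over a set of questions, and a contestant chooses an order in which to attempt them. She collects the main prize of each question that she gets right. At her first mistake she collects that question's consolation prize and leaves. In the analysis of these games, splitting a budget among the questions and placing all of it at one random question are the same mixed strategy. This leads to a game between the base of a polymatroid and a Minkowski sum of simplices.

The two interpretations differ once the contestant can react to her winnings. Consider the reconnaissance mission that motivates the model. A drone visits dangerous sites in search of several installations, each of which is at exactly one site. When it reports that one has been found, its operators can abandon the other candidate sites for that installation and take their risks elsewhere. The absence of an installation is informative too, since a cheap inspection of one site may show that a dangerous inspection of another is worthwhile. The adversary cannot prevent this by putting a fraction of an installation at each site.

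We therefore ask how much of the adversary's guarantee survives when the prizes are indivisible and the searcher sees what she finds. The searcher's strategies are now decision trees, and the payoff depends on the whole joint distribution of the prizes. We answer the question by converting an optimal division of the prizes into a random placement that withstands every decision tree. The conversions make no further use of the rules of play. They therefore also apply to search on networks, to correlated risks, to imperfect detection and to fleets of drones.

\subsection{Problem Definitions and Main Results} \label{sec:def}

There is a finite set $V$ of \emph{envelopes}. The host (he) secretly chooses a set $H$ of \emph{full} envelopes from a non-empty family $\mathcal H\subseteq 2^V$. If envelope $j$ is full, it contains a main prize of known value $w_j>0$. For any vector $x$, we write $x(S)=\sum_{j\in S}x_j$.

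The rules of play are described by a \emph{format}, which is a finite rooted tree. At each internal node, either the contestant (she) chooses a child, or chance chooses a child with known probabilities, or a specified envelope is opened and play moves to the only child. No envelope is opened twice along a path, and the tree does not depend on $H$. The host also secretly chooses one of finitely many \emph{consolation schedules}, each of which assigns a non-negative payment to every leaf. This choice is not restricted by $H$. If $T$ is the set of envelopes opened, the host pays $w(H\cap T)$ plus the consolation payment at the leaf reached.

The contestant always knows the current node. A \emph{blind} contestant knows nothing more. An \emph{observing} contestant also knows which of the opened envelopes were full. These are two finite zero-sum games, and we denote their values by $v$ and $\hat v$ respectively. Clearly $v\le\hat v$. The number $v$ is also the value when the prizes are divisible, even against an observing contestant, since the host can then use the mean of an optimal blind-game strategy as a deterministic division.

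A \emph{standard quiz} is Kadane's format. The questions may be attempted in any order, and question $i$ is answered correctly with probability $\alpha_i\in(0,1)$, independently of the others. A correct answer opens the envelopes attached to the question. An incorrect answer ends the game, with a consolation prize attached to that question.

We consider three variants, according to the constraints on the host.

In the first variant there are $d$ \emph{separate prizes}. The set $V$ is partitioned into $V_1,\ldots,V_d$, and the host fills exactly one envelope in each part. Let $\Gamma_d$ be the supremum of $\hat v/v$ over all such games with $v>0$. We show in Section~\ref{sec:separate} that
\[
\Gamma_1=\frac{e}{e-1},\qquad
\ln d+\ln\ln d-o(1)\le\Gamma_d\le\ln d+\ln\ln d+1+o(1).
\]
The case $d=1$ contains bimodal hiding, with one main prize and one consolation prize.

In the second variant, $\mathcal H$ is the family of bases of a matroid of rank $k$, and $w$ is arbitrary. This allows, for example, $k$ objects at distinct sites with nested regional quotas. We show in Section~\ref{sec:matroid} that $\hat v/v\le(e+o(1))\ln k$. The first variant is a special case, so this bound is best possible to within a factor of $e+o(1)$.

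In the third variant the envelopes are divided into \emph{pots}, and $w$ is constant on each pot. The host may be subject to arbitrary constraints within a pot. We show in Section~\ref{sec:pots} that $\hat v/v$ is at most the largest number of envelopes in which two adjacent vertices of a pot's placement polytope differ. We also deduce that the ratio in the second variant is at most $2(1+\ln\rho)$, whatever the rank, if all values are within a factor $\rho$ of each other.

\section{Previous Work}

We first recall the results on which we build and those closest to ours.

\subsection{Quiz Show Problems and Games}

Consider a standard quiz in which question $i$ has mean main prize $r_i$ and mean consolation prize $r_i'$. \cite{kadane1969} showed that it is optimal for a blind contestant to follow the non-increasing order of the index
\[
y_i=\frac{\alpha_i r_i}{1-\alpha_i}+r_i'.
\]
If $x_i$ is the probability that her first mistake occurs at $i$, her expected winnings are $\sum_i x_iy_i$. Since $\sum_i x_i\le1$, every host strategy gives the bound
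\begin{equation} \label{eq:index}
v\le\max_i y_i .
\end{equation}

The feasible vectors $x$ form the base of a polymatroid \citep{agnetis2009}. \cite{hellerstein2023} solved the game between a polymatroid base and a simplex. The general model of \cite{yao2026} has two simplices, with payoff $a_ix_i+b_jx_j$. For the quiz polymatroid, this is our blind game with one main prize worth $a_i(1-\alpha_i)/\alpha_i$ at question $i$ and one consolation prize worth $b_j$ at question $j$.

\subsection{Adaptive Search}

\cite{lidbetter2013} compared searchers who can and cannot revise their plans, and showed that adaptivity is worthless when the aim is to find all of $k$ objects hidden in boxes at least cost. Related games with several targets appear in \cite{lidbetter2020} and \cite{yolmeh2021}.

In stochastic optimization, ratios of this kind are called adaptivity gaps \citep{dean2008}. \cite{gupta2017} and \cite{bradac2019} bounded them for probing \emph{independent} items under arbitrary prefix-closed constraints. The latter paper obtains the sharp constant $2$ for monotone submodular objectives. We borrow their idea of running an adaptive strategy on fictitious observations. For independent items and our additive payoff, observation would be worthless. Here the constraints force dependence, and the task is to choose that dependence well.

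\subsection{Other Relevant Work}

Our host strategies turn fractional points into random integral ones. Rounding with negative correlation in matroid polytopes was studied by \cite{chekuri2010}. Section~\ref{sec:matroid} uses the fact that a moderately large random sample of a matroid contains a base \citep{karger1998}, which we prove with exponential clocks in the manner of \cite{calinescu2007}.

Section~\ref{sec:pots} uses the barycentric coordinates of \cite{wachspress1975} and \cite{warren1996}, together with the matrix of \cite{izmestiev2010}. Their relationship is developed in \cite{winter2023}. For one uniformly hidden object, the search inequality that we derive from them is elementary; see, for example, Lemma~4.4 of \cite{dorn2026}.

\section{Strategies and Payoffs}

A \emph{search} on $V$ is a deterministic decision tree that opens distinct envelopes, choosing its next envelope, or stopping, on the basis of the results so far. We write $T(A)$ for the set it opens when the full envelopes are exactly $A\subseteq V$. Two properties will be used repeatedly.
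\begin{enumerate}
\item[(S1)] The runs on $A$ and $A'$ open the same envelopes up to and including the first one in the symmetric difference $A\triangle A'$. If no such envelope is opened, the runs coincide.
\item[(S2)] If $U\subseteq V$ and $A_0\subseteq V\setminus U$ are fixed, then $A\mapsto T(A\cup A_0)\cap U$ is a search on $U$.
\end{enumerate}

For the upper bounds, fix an optimal host strategy in the blind game. Let $q_j$ be the probability that it fills envelope $j$, and put
\[
r_j=w_jq_j .
\]
Against an observing contestant, the host will draw his consolation schedule from its distribution under this strategy, independently of the main prizes.

Fix a pure strategy of the observing contestant. We extend it arbitrarily to observations that are inconsistent with $\mathcal H$. Let $\xi$ specify an independently drawn outcome at every chance node. For each $\xi$, her strategy defines a search $T_\xi$. Let $K_\xi(A)\ge0$ be the mean consolation payment at the leaf reached when the full envelopes are $A$. Her payoff is then
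\[
P_\xi(A)=w(A\cap T_\xi(A))+K_\xi(A).
\]
All random sets below are independent of $\xi$.

\begin{lemma} \label{lem:sim}
For every $A\subseteq V$,
\begin{equation} \label{eq:sim}
\E_\xi\bigl[r(T_\xi(A))+K_\xi(A)\bigr]\le v .
\end{equation}
Consequently, suppose that $c\ge1$ and that a random set $X$ satisfies
\begin{equation} \label{eq:wald}
\E\,w(X\cap T(X))\le c\,\E\,r(T(X))\quad\text{for every search }T.
\end{equation}
Then $\E P_\xi(X)\le cv$. If $X$ always lies in $\mathcal H$, then $\hat v\le cv$.
\end{lemma}
\begin{proof}
A blind contestant can follow the observing strategy while pretending that the full envelopes are $A$. The left side of~\eqref{eq:sim} is her payoff against the optimal host strategy, so it is at most $v$. For the remaining claims, apply~\eqref{eq:wald} to each $T_\xi$, use $K_\xi\le cK_\xi$, and average over $\xi$.
\end{proof}

It will be important that~\eqref{eq:sim} holds even for sets $A$ from which a prize is missing.

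\section{Separate Prizes} \label{sec:separate}

In the first variant, the host's danger is that the contestant eliminates the low-value positions of a prize, and so learns that it is in a high-value position. He protects himself by moving probability toward the low values. If he moves too much, those positions become attractive in their own right. The following theorem balances these effects.

\begin{theorem} \label{thm:main}
Let $c_0=1$ and $c_{d+1}=c_d/(1-e^{-c_d})$. For every $d\ge1$,
\begin{equation} \label{eq:main}
c_d\le\Gamma_d\le\min_{c\ge1}\left(c+\frac{dc}{e^c-1}\right).
\end{equation}
The lower bound holds even for standard quizzes with a single consolation prize. In particular, $\Gamma_1=e/(e-1)$, and as $d\to\infty$,
\[
\ln d+\ln\ln d-o(1)\le\Gamma_d\le\ln d+\ln\ln d+1+o(1).
\]
\end{theorem}

\subsection{Hiding One Prize}

Consider one prize, and number its envelopes so that $w_1\le\cdots\le w_m$. Let $Q_j=q_1+\cdots+q_j$, so that $Q_0=0$ and $Q_m=1$. For $c>0$, define
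\[
F(t)=\frac{1-e^{-ct}}{1-e^{-c}},\qquad p_j=F(Q_j)-F(Q_{j-1}),\qquad \gamma=\frac{c}{e^c-1}.
\]

\begin{lemma} \label{lem:one}
Let $J$ have distribution $p$. For every search $T$,
\[
\E\,w\bigl(\{J\}\cap T(\{J\})\bigr)\le c\,\E\,r(T(\{J\}))+\gamma\,r(T(\emptyset)).
\]
\end{lemma}
\begin{proof}
The function $F$ is increasing and concave, and $F'=c(1-F)+\gamma$. Therefore
\begin{equation} \label{eq:hazard}
p_j\le q_jF'(Q_{j-1})=q_j\Bigl(c\sum_{i\ge j}p_i+\gamma\Bigr).
\end{equation}
Concavity also gives $q_jp_i\le q_ip_j$ for $j<i$. As $w_j\le w_i$, it follows that
\begin{equation} \label{eq:swap}
r_jp_i\le r_ip_j\qquad(j<i).
\end{equation}

Let $S=T(\emptyset)$. Let $\prec$ list $S$ in the order of opening, followed by the other envelopes in any order. By (S1), the prize is found exactly when $J\in S$. So by~\eqref{eq:hazard}, the expected winnings are
\[
\sum_{j\in S}w_jp_j\le c\sum_{j\in S}\sum_{i\ge j}r_jp_i+\gamma\,r(S).
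\]
Again by (S1), we have $j\in T(\{i\})$ whenever $j\in S$ and $j\preceq i$. Hence
\[
\E\,r(T(\{J\}))\ge\sum_{j\in S}\sum_{i\succeq j}r_jp_i .
\]

It remains to compare the two double sums. Take a pair $(j,i)$ in the first. If $j\preceq i$, match it to the same pair in the second. Otherwise $i\prec j$, so $i\in S$ and $i>j$, and we match it to $(i,j)$. This matching is injective, and by~\eqref{eq:swap} it never decreases a term.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
First we prove the upper bound. Fix $c\ge1$. The host hides the $d$ prizes independently, each according to Lemma~\ref{lem:one}. Let $H$ be the resulting set. For each $i$, condition on $H\setminus V_i$ and apply the lemma within $V_i$, using (S2). Summing over $i$ gives, for every search $T$,
\[
\E\,w(H\cap T(H))\le c\,\E\,r(T(H))+\gamma\sum_{i=1}^d\E\,r(T(H\setminus V_i)).
\]
Apply this to $T_\xi$, add the consolation payment and average over $\xi$. By~\eqref{eq:sim}, the first term on the right and the consolation payment together contribute at most $cv$. Each of the other $d$ terms contributes at most $\gamma v$. Thus $\hat v\le(c+d\gamma)v$.

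Second, we prove the lower bound. We show by induction on $d\ge0$ that, for every $\varepsilon>0$, there is a standard quiz with $d$ main prizes in which $\hat v\ge c_d-\varepsilon$ and some host strategy makes every index equal to $1$. By~\eqref{eq:index}, such a quiz has $v\le1$.

For $d=0$, take one question with consolation prize $1$ and a sufficiently small probability of a correct answer.

Now take a quiz with all indices equal to $1$ under some host strategy, and with observing value $c>0$. Choose an integer $m>c$, and put
\[
z=1-\frac cm,\qquad s_j=1+z+\cdots+z^{m-j},\qquad u_j=\frac{s_j}{s_0}\qquad(j=0,\ldots,m).
\]
Then $1=u_0>u_1>\cdots>u_m>0$ and $s_{j-1}=1+zs_j$. Add $m$ questions without consolation prizes, and one main prize that must be placed at one of them. For the new question $j$, set
\[
\alpha_j=\frac{u_j}{u_{j-1}},\qquad w_j=m\,\frac{1-\alpha_j}{\alpha_j}.
\]
Placing the new prize uniformly gives each new question index $1$.

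The observing contestant attempts the new questions in the order $1,2,\ldots$ until she wins the new prize. She then plays optimally in the old quiz, leaving any other new questions until last. If the new prize is at $j$, she wins at least
\[
u_j(w_j+c)=m(u_{j-1}-u_j)+cu_j=m(u_{j-1}-zu_j)=\frac m{s_0}=\frac{c}{1-z^{m+1}}
\]
in expectation. This does not depend on $j$, and tends to $c/(1-e^{-c})$ as $m\to\infty$. The limit is continuous and increasing in $c$, which completes the induction. These quizzes have $v>0$ by the upper bound, so $\Gamma_d\ge c_d$.

Finally, we evaluate the bounds. For $d=1$, the choice $c=1$ makes the upper bound equal to $c_1=e/(e-1)$. For large $d$, the choice $c=\ln(d\ln d)$ makes $dc/(e^c-1)=1+o(1)$.

For the lower bound, let $g(c)=(e^c-1)/c=\int_0^1e^{ct}\,dt$. The recursion reads $c_{d+1}=c_d+1/g(c_d)$, so $c_d\to\infty$. As $g$ is convex,
\[
g(c_{d+1})-g(c_d)\ge\frac{g'(c_d)}{g(c_d)}\longrightarrow1 .
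\]
Hence $g(c_d)\ge(1-o(1))d$, and so $e^{c_d}\ge(1-o(1))\,d\,c_d$. This gives $c_d\ge\ln d$ for large $d$. Substituting that back gives $c_d\ge\ln d+\ln\ln d-o(1)$.
\end{proof}

\begin{remark}
Our examples confine each prize to some of the questions, but this is inessential. We may allow every other position and give it a very large value. The contestant deters its use by playing a uniformly random order with a small probability. Thus $e/(e-1)$ is also the exact worst-case ratio for the general model of \cite{yao2026} on the quiz polymatroid.
\end{remark}

\subsection{Numerical Results}

Table~\ref{tab:bounds} shows the bounds~\eqref{eq:main}, rounded outward. The upper bounds use $c=1,1,1,2,3$ respectively.

\begin{table}[ht]
\centering
\caption{Bounds on the worst-case ratio $\Gamma_d$} \label{tab:bounds}
\begin{tabular}{c|ccccc}
$d$ & 1 & 2 & 3 & 5 & 10\\ \hline
lower bound & 1.58 & 1.99 & 2.30 & 2.77 & 3.51\\
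upper bound & 1.59 & 2.17 & 2.75 & 3.57 & 4.58
\end{tabular}
\end{table}

Observation already helps when the prizes are fixed sums of money. Take three questions with $\alpha=(1/2,1/2,2/3)$, one main prize of $3$ and one consolation prize of $1$, each of which may be placed anywhere. Corollary~5 of \cite{yao2026} gives $v=7/6$. Directly, placing the main prize with probabilities $(7,7,1)/15$ and the consolation prize at question 3 makes every index $7/5$, and a mistake occurs with probability $5/6$.

Consider two strategies. Strategy A attempts question 3, then questions 1 and 2 in random order. Strategy B starts with question 1 or 2 at random. It attempts question 3 second if the first question yields the main prize, and last otherwise. Table~\ref{tab:example} lists the payoffs, up to the symmetry between questions 1 and 2.

\begin{table}[ht]
\centering
\caption{Payoffs when the main prize is at $i$ and the consolation prize is at $j$} \label{tab:example}
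\begin{tabular}{c|ccccc}
$(i,j)$ & $(1,1)$ & $(1,2)$ & $(1,3)$ & $(3,1)$ & $(3,3)$\\ \hline
A & $1$ & $1$ & $13/12$ & $9/4$ & $7/3$\\
B & $3/2$ & $35/24$ & $5/4$ & $7/8$ & $7/12$
\end{tabular}
\end{table}

Using A with probability $8/23$ and B otherwise guarantees $329/276$. Hence $\hat v\ge329/276>7/6$.

\section{Prizes on a Matroid Base} \label{sec:matroid}

In the second variant, the position of one prize restricts the positions of the others, so the host cannot hide them independently. He instead draws an independent sample of envelopes and selects a base from it greedily, starting with the lowest values. With this order, the greedy choices among low-value envelopes reveal nothing about the sample among high-value envelopes.

\begin{theorem} \label{thm:matroid}
Let $\mathcal H$ be the family of bases of a matroid of rank $k\ge1$. For every $c\ge1$ with $c>\ln k$,
\[
\hat v\le\frac{e\,c}{1-ke^{-c}}\,v .
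\]
The worst-case ratio over all matroids of rank $k$, values and formats therefore lies between $(1-o(1))\ln k$ and $(e+o(1))\ln k$.
\end{theorem}

We control the remaining information with an entropy argument.

\begin{lemma} \label{lem:entropy}
Let $\lambda\in\mathbb R_+^V$, and let $X$ be a random set with $\Pr(A\subseteq X)\le\prod_{j\in A}\lambda_j$ for every $A\subseteq V$. For every search $T$,
\[
\E\,|X\cap T(X)|\le e\,\E\,\lambda(T(X)).
\]
\end{lemma}
\begin{proof}
Write $T$ for $T(X)$. When $j$ is opened, let $p_j$ be the conditional probability that it is full, given the earlier results. A particular run can occur only if $X$ contains all the envelopes that the run finds full. So the probability of the realized run satisfies
\[
\prod_{j\in T\cap X}p_j\prod_{j\in T\setminus X}(1-p_j)\le\prod_{j\in T\cap X}\lambda_j .
\]
Take logarithms and expectations, conditioning each term on the earlier results. We obtain
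\[
\E\sum_{j\in T}\Bigl[p_j\ln\frac{p_j}{\lambda_j}+(1-p_j)\ln(1-p_j)\Bigr]\le0 .
\]
Here a term with coefficient zero is read as zero, and $\lambda_j=0$ forces $p_j=0$.

The inequality $\ln x\ge1-1/x$ gives both $p\ln(p/\lambda)\ge2p-e\lambda$ and $(1-p)\ln(1-p)\ge-p$. Hence $\E\sum_{j\in T}(p_j-e\lambda_j)\le0$. The lemma follows, since $\E\sum_{j\in T}p_j=\E|X\cap T|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matroid}]
Give each envelope $j$ an independent exponential clock of rate $q_j$. Let $R_t$ be the set of envelopes whose clocks have rung by time $t$. Scan $R_c$ in a fixed order of non-decreasing value, keeping an envelope whenever the set kept remains independent in the matroid. Call the resulting set $I$.

First we show that $I$ is likely to be a base. Let $D_t=k-\rank(R_t)$. As $q$ is a mixture of bases, $q(V)=k$ and $q(S)\le\rank(S)$ for every $S$. So the envelopes outside the span of $R_t$ have total rate at least $D_t$, and the next ring among them reduces $D_t$ by one. Therefore $\frac{d}{dt}\E D_t\le-\E D_t$, which gives
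\begin{equation} \label{eq:span}
\Pr(I\text{ is a base})\ge1-\E D_c\ge1-ke^{-c}.
\end{equation}

Second, we bound the winnings against $I$. Fix $\theta\ge0$ and let $U=\{j:w_j>\theta\}$. Condition on $R_c\setminus U$. This determines $I\setminus U$ and leaves the distribution of $R_c\cap U$ unchanged. Since $I\subseteq R_c$, the set $I\cap U$ satisfies the hypothesis of Lemma~\ref{lem:entropy} with $\lambda_j=cq_j$. Using (S2) and then removing the conditioning, we find that every search satisfies
\[
\E\,|I\cap T(I)\cap U|\le ec\,\E\,q(T(I)\cap U).
\]
Integrating over $\theta$ gives $\E\,w(I\cap T(I))\le ec\,\E\,r(T(I))$. By Lemma~\ref{lem:sim}, $\E P_\xi(I)\le ecv$.

The host uses $I$ conditioned on being a base. Payoffs are non-negative, so by~\eqref{eq:span} he pays at most $ecv/(1-ke^{-c})$. The choice $c=\ln(k\ln k)$ gives the asymptotic upper bound. The lower bound follows from Theorem~\ref{thm:main}, because placements of $k$ separate prizes are the bases of a partition matroid.
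\end{proof}

\begin{remark}
Without the matroid assumption, the ratio is not bounded in terms of the number of prizes. Take envelopes $a_1,\ldots,a_m$ of value $1/m$ and $b_1,\ldots,b_m$ of value $1$. The host must fill one pair $\{a_i,b_i\}$. The contestant opens every $a_i$ and then one $b_j$. There are only two prizes, but $v=2/m$ and $\hat v=1+1/m$.
\end{remark}

\section{Equal Prizes Under Arbitrary Constraints} \label{sec:pots}

In the third variant, $V$ is partitioned into pots $V_1,\ldots,V_d$, and $w$ is constant on each pot. For each $i$, the host chooses a member of an arbitrary non-empty family $\mathcal H_i\subseteq2^{V_i}$.

The \emph{polytope} of a family is the convex hull of the indicator vectors $\one_H$ of its members. Two members are \emph{adjacent} if their vectors span an edge of this polytope. The \emph{length} of that edge is $|H\triangle H'|$. For the bases of a matroid, every edge has length $2$ \citep{gelfand1987}.

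\subsection{A Geometric Hiding Strategy}

The next lemma is known: $\mu$ gives the Wachspress coordinates of $q$, and $\omega$ is a multiple of the off-diagonal part of the Izmestiev matrix \citep[see][Section~3]{winter2023}. We include a short proof.

\begin{lemma} \label{lem:wach}
Let $q$ lie in the polytope of a family $\mathcal H$. There are a probability distribution $\mu$ on $\mathcal H$ and symmetric weights $\omega(H,H')\ge0$, vanishing unless $H$ and $H'$ are adjacent, such that
\begin{equation} \label{eq:balance}
\sum_{H'}\omega(H,H')(\one_{H'}-\one_H)=\mu(H)(q-\one_H)\qquad\text{for every }H\in\mathcal H .
\end{equation}
The distribution $\mu$ has marginals $q$.
\end{lemma}
\begin{proof}
Restrict attention to the smallest face containing $q$, giving weight zero to everything outside it. If this face is a point, the claim is trivial. Otherwise let $L$ be the linear space parallel to the face, and define
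\[
\psi(z)=\max_H z^T(\one_H-q)\qquad(z\in L),
\]
where $H$ ranges over its vertices. Since $q$ is in the relative interior of the face, $\psi(z)\ge\delta\|z\|$ for some $\delta>0$. So $Z=\int_Le^{-\psi}$ is finite.

Let $N_H\subseteq L$ be the cone on which $H$ attains the maximum. These normal cones cover $L$ and have disjoint interiors. The facets of $N_H$ are the sets $N_H\cap N_{H'}$ with $H'$ adjacent to $H$, and the outward normal of such a facet points along $\one_{H'}-\one_H$. Put
\[
\mu(H)=\frac1Z\int_{N_H}e^{-\psi},\qquad
\omega(H,H')=\frac{1}{Z\,\|\one_{H'}-\one_H\|}\int_{N_H\cap N_{H'}}e^{-\psi}
\]
for adjacent $H$ and $H'$. The second integral uses surface measure, which is counting measure if $\dim L=1$.

In the interior of $N_H$, the gradient of $e^{-\psi}$ is $(q-\one_H)e^{-\psi}$. Integrating over $N_H$ and applying the divergence theorem gives~\eqref{eq:balance}. There is no contribution from infinity, because $e^{-\psi}$ decays exponentially. Finally, summing~\eqref{eq:balance} over $H$ cancels the left side, so $\mu$ has marginals $q$.
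\end{proof}

\subsection{Results}

Under this distribution, the number of prizes that a search finds is controlled by the prior probabilities of the envelopes that it opens.

\begin{lemma} \label{lem:edge}
Suppose that $\ell\ge1$ and that every edge of the polytope of $\mathcal H$ has length at most $\ell$. If $H$ has the distribution $\mu$ of Lemma~\ref{lem:wach}, then every search satisfies
\[
\E\,|H\cap T(H)|\le\ell\,\E\,q(T(H)).
\]
\end{lemma}
\begin{proof}
Coordinate $j$ of~\eqref{eq:balance} reads
\[
\sum_{H'\not\ni j}\omega(H,H')=\mu(H)(1-q_j)\quad(j\in H),\qquad
\sum_{H'\ni j}\omega(H,H')=\mu(H)q_j\quad(j\notin H).
\]
Sum these identities over $j\in T(H)$ and over $H$, and group the terms by edges. This gives
\begin{align*}
\E\bigl[|H\cap T(H)|-q(H\cap T(H))\bigr]&=\sum_{\{H,H'\}}\omega(H,H')\,a(H,H'),\\
\E\,q(T(H)\setminus H)&=\sum_{\{H,H'\}}\omega(H,H')\,b(H,H'),
\end{align*}
where
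\begin{align*}
a(H,H')&=|T(H)\cap(H\setminus H')|+|T(H')\cap(H'\setminus H)|,\\
b(H,H')&=|T(H)\cap(H'\setminus H)|+|T(H')\cap(H\setminus H')|.
\end{align*}

On every edge, $a\le|H\triangle H'|\le\ell$. If $a>0$, then one of the two runs opens an envelope in $H\triangle H'$. By (S1), the first such envelope is opened in both runs. It is empty in one of them, so $b\ge1$. Thus $a\le\ell b$ on every edge, and
\[
\E\,|H\cap T(H)|\le\E\,q(H\cap T(H))+\ell\,\E\,q(T(H)\setminus H)\le\ell\,\E\,q(T(H)).\qedhere
\]
\end{proof}

For lower bounds we use a converse to Lemma~\ref{lem:sim}, in which $w$ need not be constant.

\begin{lemma} \label{lem:repeat}
Let $q$ be a strictly positive point in the polytope of $\mathcal H$, and let $r_j=w_jq_j$. Suppose that a randomized search $T$ always opens at least one envelope and satisfies
\[
\E\,w(H\cap T(H))\ge c\,\E\,r(T(H))\qquad\text{for every }H\in\mathcal H,
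\]
where $c>0$. For every $\varepsilon>0$, there is a standard quiz built from disjoint copies of $(\mathcal H,w)$, without consolation prizes, in which $\hat v\ge(c-\varepsilon)v$ and $v>0$.
\end{lemma}
\begin{proof}
Take $N$ copies. Attach each envelope $j$ to a question of its own, with $\alpha_j=1/(1+\delta r_j)$. If the host uses marginals $q$ in every copy, all indices equal $1/\delta$. So $v\le1/\delta$ by~\eqref{eq:index}. Also $v>0$, since the hypothesis excludes $H=\emptyset$.

The observing contestant treats the copies in turn, using an independent sample of $T$ in each. Let $\pi$ be the product of the $\alpha_j$ in one copy. Suppose that she reaches a copy in which the host has chosen $H$. Her expected winnings there are at least $\pi\,\E\,w(H\cap T(H))$, and her probability of a mistake there is at most $\delta\,\E\,r(T(H))$. The winnings are therefore at least $\pi c/\delta$ times the probability of a mistake. She attempts at least one question in every copy that she reaches, so summing over the copies gives
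\[
\hat v\ge\frac{\pi c}{\delta}\Bigl(1-(\max_j\alpha_j)^N\Bigr).
\]
Choose $\delta$ small, so that $\pi$ is close to $1$, and then choose $N$ large.
\end{proof}

\begin{theorem} \label{thm:edge}
Suppose that $w$ is constant on each pot, and that every edge of the polytope of each $\mathcal H_i$ has length at most $\ell$, where $\ell\ge1$. Then
\[
\hat v\le\ell v .
\]
The host can guarantee this with a strategy that is also optimal in the blind game. For every even $\ell$, the constant is best possible, even in standard quizzes.
\end{theorem}
\begin{proof}
The host uses Lemma~\ref{lem:wach} independently in each pot, with the marginals of his optimal blind-game strategy. This strategy is still optimal in the blind game, whose payoffs depend only on the marginals. Condition on all pots but one and apply Lemma~\ref{lem:edge}, using (S2). Multiply by the denomination of that pot and sum over the pots. This proves~\eqref{eq:wald} with $c=\ell$, so Lemma~\ref{lem:sim} gives $\hat v\le\ell v$.

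For sharpness, let $\ell=2s$. Take $m\ge2$ disjoint groups of $s$ envelopes of value $1$, and require the host to fill exactly one group. The polytope is a simplex whose edges have length $2s$. Put $q_j=1/m$ for every $j$. The search opens one envelope from each group, in uniformly random order, until it finds a prize. It then opens the rest of that group. Against every placement it wins $s$, while
\[
\E\,r(T(H))=\frac1m\Bigl(\frac{m+1}2+s-1\Bigr)\longrightarrow\frac12
\]
as $m\to\infty$. The result follows from Lemma~\ref{lem:repeat}.
\end{proof}

\begin{remark}
When a pot consists of $k$ prizes in any $k$ distinct envelopes, and $0<q_j<1$ for all $j$, there is a closed form. Direct substitution shows that~\eqref{eq:balance} is satisfied, with a common normalizing factor, by
\[
\mu(H)\propto\Bigl(\sum_{j\in H}(1-q_j)\Bigr)\prod_{j\in H}\frac{q_j}{1-q_j},\qquad
\omega(I\cup\{i\},I\cup\{j\})\propto q_iq_j\prod_{h\in I}\frac{q_h}{1-q_h}.
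\]
This $\mu$ is the sampling design of \cite{sampford1967}.
\end{remark}

We finish by returning to values that depend on position. The next result shows that, for matroids, a large ratio requires a large range of values.

\begin{corollary} \label{cor:rho}
Let $\mathcal H$ be the family of bases of a matroid, and suppose that $1\le w_j\le\rho$ for every $j$. Then
\[
\hat v\le2(1+\ln\rho)\,v .
\]
No bound that is independent of the rank can be smaller than $\max\{2,1+\ln\rho\}$, even for separate prizes in standard quizzes.
\end{corollary}
\begin{proof}
Let $c=1+\ln\rho$. We show by induction on the rank $k$ that, for every $q$ in the base polytope, some random base satisfies~\eqref{eq:wald} with constant $2c$. The case $k=0$ is trivial.

For $\theta\in[1,\rho]$, let $z^\theta_j=cr_j/\theta$ if $w_j\le\theta$, and let $z_j^\theta=0$ otherwise. Then
\[
z_j^\rho+\int_1^\rho z_j^\theta\,\frac{d\theta}{\theta}=cq_j .
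\]
The left side integrates $z_j^\theta$ against a measure of total mass $c$. Summing over $j$, we find a $\theta$ with $z^\theta(V)\ge k$.

Choose $S$ to minimize $\beta=\rank(S)/z^\theta(S)$ among sets with $z^\theta(S)>0$. Then $\beta\le1$, and $S$ has positive rank because $q(S)>0$. Let $p$ be the restriction of $\beta z^\theta$ to $S$. It satisfies $p(U)\le\rank(U)$ for $U\subseteq S$, with equality for $U=S$. These inequalities, with non-negativity, describe the base polytope of the matroid restricted to $S$ \citep{edmonds1970}.

Let $X$ be the random base of this restriction given by Lemma~\ref{lem:wach}, with marginals $p$. It uses only envelopes of value at most $\theta$. By Lemma~\ref{lem:edge}, every search on $S$ satisfies
\[
\E\,w(X\cap T(X))\le2\theta\,\E\,p(T(X))\le2c\,\E\,r(T(X)).
\]

Now contract $S$. For every base $B$ of the original matroid, $B\setminus S$ contains a base of the contraction. So the restriction of $q$ to $V\setminus S$ dominates a point in the base polytope of the contraction. Apply the induction hypothesis to this point to obtain a random base $X'$, independent of $X$. Then $X\cup X'$ is a base of the original matroid. By (S2), the two inequalities add, which completes the induction. Lemma~\ref{lem:sim} now gives the upper bound.

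The lower bound of $2$ is the case $s=1$ of the example in Theorem~\ref{thm:edge}. For the other lower bound, let $h(t)=\max\{1,e^{ct-1}\}$ for $t\in[0,1]$. This function is non-decreasing, with $h(1)=\rho$ and $\int_0^th\le h(t)/c$. Take one prize and $m$ envelopes, with $w_j=h(j/m)$ and $q_j=1/m$. Open them in increasing order until the prize is found. If it is at $j$, the search wins $w_j$, and
\[
r(T(\{j\}))=\frac1m\sum_{i\le j}w_i\le\int_0^{j/m}h+\frac{w_j}m\le w_j\Bigl(\frac1c+\frac1m\Bigr).
\]
Apply Lemma~\ref{lem:repeat} and let $m\to\infty$.
\end{proof}

\section{Conclusion}

We have measured how far a search game with divisible prizes can be from the corresponding game with indivisible prizes and an observing searcher. For bimodal hiding with position-dependent values, the worst-case factor is exactly $e/(e-1)$. With many separate prizes, or prizes on a matroid base, it grows logarithmically in their number. With one denomination in each pot, it is bounded by the edge lengths of the host's polytopes, however many prizes there are. In each case a solution of the divisible game gives both players a strategy with a provable guarantee in the indivisible game.

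Two constants remain undetermined. Our bounds on $\Gamma_d$ differ by an additive $1+o(1)$, and we do not know its exact value for any $d\ge2$. For general matroids, we have only placed the leading coefficient of $\ln k$ between $1$ and $e$. It would be interesting to know whether separate prizes are asymptotically the worst case among all matroids.

\end{document}
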